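\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{A nearly exact lower bound on the expected optimal value of random linear
programs, with applications to shortest paths and reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean time to failure of an aging system can be modelled as the expected length of a
shortest path, and more generally as the expected optimal value $\E[z]$ of a linear program
with $n$ independent nonnegative costs. Chr\'etien and Corset gave a lower bound on $\E[z]$,
with no guarantee on its accuracy. Under a weaker assumption, we obtain a deterministic lower
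bound by averaging the optimal value over an explicit list of cost vectors which does not
depend on the constraints. For costs with increasing failure rate average, such as Weibull
costs of shape at least one, we control its accuracy for \emph{every} linear program. A list
of quasi-polynomial length gives $(1-\eps)\E[z]$, and a list of length $n^{O(1/\theta)}$ gives
$n^{-\theta}\E[z]/5$. The proof shows that limited independence of the costs approximately
determines $\E[z]$. In the second regime, the amount of independence used is optimal up to a
constant factor.
\end{abstract}

\section{Introduction and motivations}
A lower bound on a mean time to failure is useful for maintenance only if it can be evaluated
and is not much too small. This section recalls the model and describes the guarantees that we
prove.

\subsection{Problem statement}
In the model of Chr\'etien and Corset \cite{CC}, the states of wear of a system are the nodes
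of a directed graph. The arcs carry independent transition times, typically Weibull
distributed. Failure occurs at the time $z$ given by the shortest path from the new state to
the failed state. This time is the value of a linear program with random costs, and \cite{CC}
bounds $\E[z]$ from below for general programs of this kind. We work in the same generality.

Simulation gives estimates of $\E[z]$ which are correct with high probability. We ask for a
number which is smaller than $\E[z]$ with certainty, and whose ratio to $\E[z]$ is controlled
whatever the constraints may be.

\subsection{Lower bounds with guaranteed accuracy}
Our main result, Theorem \ref{main}, gives an explicit lower bound $L$, valid under a weaker
assumption than that of \cite{CC}. For Weibull costs with arbitrary scales and arbitrary shapes
$\gamma_i\ge1$, it has the following consequences (Theorem \ref{weib}).
\begin{itemize}
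\item One can ensure $(1-\eps)\E[z]\le L\le\E[z]$ by solving
$\exp((\eps^{-1}\log n)^{O(1)})$ deterministic programs.
\item For fixed $\theta\in(0,1]$ and large $n$, one can ensure
$n^{-\theta}\E[z]/5\le L\le \E[z]$ by solving $n^{O(1/\theta)}$ of them.
\end{itemize}
By comparison, the classical resistance bound and marginal bound can both lose a factor
$n^{1-o(1)}$, even for parallel paths.

Section \ref{lp} reviews earlier work and proves the general bound. Section \ref{sp} turns to
shortest paths, where one example shows the limits of the classical bounds and of our method.
Section \ref{rel} treats aging distributions, and also bounds the probability of surviving
until a given inspection time.

\section{Random linear programs}\label{lp}
For $c\in\R^n_+$, let
\begin{equation}\label{LP}
z(c)=\min\{c^tx\ :\ Ax=b,\ x\ge0\}.
\end{equation}
The feasible set is nonempty but need not be bounded. After deleting redundant rows, $A$ has
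full row rank. The function $z$ is nondecreasing, concave and positively homogeneous.

The random costs $c_1,\dots,c_n$ are independent and nonnegative, with finite means $\mu_i$. We
write $\E[z]=\E[z(c)]$ and $\zeta=z(\mu)$. A cost may be identically zero, so slack and
auxiliary variables are allowed, provided that they are counted in $n$. The letter $C$ and the
notation $O(\cdot)$ refer to absolute constants.

\subsection{Earlier bounds}
Dyer, Frieze and McDiarmid \cite{DFM} bounded $\E[z]$ from above by testing the optimal reduced
costs against a fixed feasible point. The following counterpart is the result that we improve.

\begin{thm}[Chr\'etien--Corset \cite{CC}]
Let the feasible set be a polytope, and suppose that for some $\beta\ge1$,
\begin{equation}\label{mrl}
\E[c_i\mid c_i\ge h]\le\mu_i+\beta h\qquad(h\ge0,\ 1\le i\le n).
\end{equation}
Let $\mathcal B$ be a set of bases and $p_B$ the probability that $B$ is optimal. Let $x$ be
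feasible and supported on indices $i$ such that $(c_B^tA_B^{-1}A)_i\ge0$ for all
$B\in\mathcal B$. Then
$\E[z]\ge\beta^{-1}\sum_{B\in\mathcal B}p_B\,\mu_B^tx_B$.
\end{thm}

The numbers $p_B$ are unknown, and there may be exponentially many of them. An explicit
estimate of $p_B$ for Weibull shapes in $[1,2]$ is given in \cite{CC}, but it is already
negative for two parallel arcs with standard exponential lengths.

Two other lower bounds are classical. The \emph{marginal bound} minimizes the expected value
over all joint laws with the given marginals \cite{MN,Chen}. For undirected shortest paths with
exponential lengths, Lyons, Pemantle and Peres \cite{LPP} proved that $\E[z]$ is at least the
effective resistance between the endpoints.

Our method comes from a different subject, the study of the size of linear and semidefinite
formulations. Reading the reduced costs as part of a nonnegative factorization goes back to
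Yannakakis \cite{Yan}. Replacing the factors by functions of few variables, or by squares of
low degree, is the strategy of \cite{CLRS,LRS,KMR}; see \cite{KL} for recent progress.
Truncating a correlated law to low degree is the pseudo-calibration of \cite{BHK}. The closest
work in spirit is the preprint \cite{BI}, which derives exponential size lower bounds from
bounded independence. We claim no priority for the general principle that a small formulation
cannot separate limited from full independence once noise is added.

The difficulty specific to our problem is relative accuracy. The value $\E[z]$ can be as small
as $\zeta/n$, and it is then governed by events of probability about $1/n$. Resampling a fixed
fraction of the costs, or making an additive error $\eps\zeta$, would swamp it. We need noise
which hardly ever raises a cost, and estimates which do not involve $A$ or $b$.

\subsection{Quantiles and pairings}
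Let $Q_i(u)=\inf\{t:\Pp(c_i\le t)>u\}$ for $0\le u<1$, and let
$Q(u_1,\dots,u_n)=(Q_i(u_i))_{i\le n}$. Our only assumption in this section is that, for some
$\beta\ge1$,
\begin{equation}\label{H}
\frac{\mu_iu}{\beta}\le Q_i(u)\le\frac{\mu_i}{1-u}\qquad(0\le u<1,\ 1\le i\le n).
\end{equation}
Once \eqref{H} holds, we never use that the $\mu_i$ are the means.

\begin{lem}\label{quant}
The right inequality in \eqref{H} always holds, and \eqref{mrl} implies the left one.
\end{lem}
{\bf Proof}. Since $\Pp(c_i\ge Q_i(u))\ge1-u$, the right inequality is Markov's. Let
$h>Q_i(u)$ and $v=\Pp(c_i<h)$, so that $v>u$. By \eqref{mrl},
\[
\mu_i\le vh+(1-v)(\mu_i+\beta h)\le(1-v)\mu_i+\beta h .
\]
Thus $u\mu_i\le\beta h$, and we let $h$ decrease to $Q_i(u)$. \hfill$\Box$

\begin{defi}
A random vector is $k$-wise independent if any $k$ or fewer of its coordinates are independent.
It is \emph{$k$-uniform} if, in addition, its coordinates are uniform on $(0,1)$. For such a
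vector $V$ and $0<t\le1$, set
\[
Z_V(t)=\E[z(Q(tV))].
\]
We write $Z(t)$ when all the coordinates of $V$ are independent.
\end{defi}

Thus $Z(t)$ is the expected optimal value after a mass $1-t$ has been removed from the top of
each cost distribution. It increases to $Z(1)=\E[z]$ as $t\uparrow1$. The union bound gives
$\E[\min_iV_i]\ge1/(2n)$, so \eqref{H} implies
\begin{equation}\label{floor}
Z_V(t)\ge\frac{t\zeta}{2\beta n}.
\end{equation}

We shall compare two cost models through the following substitute for a coupling.

\begin{defi}
Let $Y,Y'$ take values in $\Omega$, which is $\R^n$ or a finite set. A \emph{$\delta$-pairing}
of $Y$ and $Y'$ is a bilinear form on the bounded Borel functions on $\Omega$ such that
$\langle f,1\rangle=\E[f(Y)]$, $\langle1,g\rangle=\E[g(Y')]$, and
$\langle f,g\rangle\ge-\delta$ whenever $f$ and $g$ take values in $[0,1]$.
\end{defi}

\begin{prop}\label{core}
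Let $a\in\R^n_+$ and $R\ge1$. Let $q,q':\Omega\to\R^n$ be Borel maps which lie between $a$ and
$Ra$ coordinatewise. Suppose that a $\delta$-pairing of $Y$ and $Y'$ satisfies
\begin{equation}\label{dom}
\langle f,q_i'\rangle\le\E[f(Y)q_i(Y)]\qquad\text{for all $i$ and all bounded Borel $f\ge0$}.
\end{equation}
Then $\E[z(q(Y))]\ge(1-\delta nR^2)\,\E[z(q'(Y'))]$.
\end{prop}
{\bf Proof}. For each cost vector, select the first primal and dual feasible basis in a fixed
ordering of the bases. Let $x(y)$ be the resulting solution for the costs $q(y)$, and let
$r(y')\ge0$ be the resulting vector of reduced costs for $q'(y')$. These maps are bounded and
Borel. Since $x(y)$ is feasible, for all $y,y'$ we have
\begin{equation}\label{slack}
\sum_i x_i(y)q_i'(y')=z(q'(y'))+\sum_jx_j(y)r_j(y').
\end{equation}
The left side is at most $R\,q(y)^tx(y)=Rz(q(y))\le R^2z(a)$, and all terms on the right are
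nonnegative. Hence $(\sup x_j)(\sup r_j)\le R^2z(a)$, which gives
$\langle x_j,r_j\rangle\ge-\delta R^2z(a)$.

Now \eqref{slack} is an identity between finite sums of tensor products, so we may apply the
bilinear form to it. Together with \eqref{dom}, this gives
\[
\E[z(q(Y))]\ge\sum_i\langle x_i,q'_i\rangle\ge\E[z(q'(Y'))]-\delta nR^2z(a).
\]
Finally, $z(a)\le z(q'(Y'))$. \hfill$\Box$

\medskip
The next two subsections construct two pairings. The first changes the costs very little. The
second changes them more, but needs much less independence.

\subsection{A Gaussian pairing}
Let $G$ be a standard Gaussian vector and $\|f\|_p=\E[|f(G)|^p]^{1/p}$. Write
$f=\sum_{j\ge0}f_j$ for the Hermite expansion of $f$, grouped by degree, and set
$T_wf=\sum_jw^jf_j$. For $0<\rho<1$ and $\sigma=\sqrt{1-\rho^2}$, we have
$T_\rho f(y)=\E[f(\rho y+\sigma G)]$. We use two classical inequalities, valid in every
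dimension.
\begin{itemize}
\item Nelson's inequality \cite[Chapter 5]{Jan}: for $p\ge2$,
$\|f_j\|_p\le(p-1)^{j/2}\|f_j\|_2$. By duality,
$\|f_j\|_2\le(p-1)^{j/2}\|f\|_{p/(p-1)}$.
\item Weissler's inequality \cite{Wei}: $\|T_wf\|_4\le\|f\|_4$ for every polynomial $f$ and
every complex $w$ in the lens $|1-w^2|\le2(1-|w|^2)$.
\end{itemize}

The first lemma is a dual Gaussian form of the heat smoothing estimate of Mendel and Naor
\cite{MeN}. The use of the lens is that of Eskenazis and Ivanisvili \cite[Theorem 11]{EI}.

\begin{lem}\label{heat}
Let $f\in L^4$ be real, $0<t\le1$, and let $d\ge1$ be an integer. There is a real polynomial $s$
of degree less than $d$ with $\|T_{e^{-t}}f-s\|_4\le e^{-dt^{3/2}/3}\|f\|_4$.
\end{lem}
{\bf Proof}. By density we may assume that $f$ is a polynomial. By the Hahn--Banach theorem, it
suffices to bound $F(e^{-t})$, where $F(w)=\E[\psi(G)\,T_wf(G)]$, $\|\psi\|_{4/3}\le1$, and
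$\psi$ is orthogonal to all polynomials of degree less than $d$. The polynomial $F$ vanishes to
order $d$ at $0$, and $|F|\le\|f\|_4$ on the lens.

Put $\tilde w=(1-w)/(1+w)$. The interior of the lens is $\{|\arg\tilde w|<\pi/3\}$. The map
$\phi(w)=(1-\tilde w^{3/2})/(1+\tilde w^{3/2})$ sends it conformally onto the unit disc, with
$\phi(0)=0$. The Schwarz lemma gives $|F(w)|\le|\phi(w)|^d\|f\|_4$. For $w=e^{-t}$ we have
$\tilde w=\tanh(t/2)\ge t/3$, so $0<\phi(w)\le e^{-2\tilde w^{3/2}}\le e^{-t^{3/2}/3}$.
\hfill$\Box$

\begin{lem}\label{square}
Let $u:\R^n\to[0,1]$ be Borel and $0<\delta\le1/2$. There is a real polynomial $s$ of degree
$O(\sigma^{-3}\log^4(1/\delta))$ such that $\|T_\rho u-s^2\|_2\le\delta$.
\end{lem}
{\bf Proof}. Let $m=\lceil\log(9/\delta)\rceil\ge3$. Replace $u$ by $\max(u,e^{-m})$, which
changes $T_\rho u$ by at most $e^{-m}$. Set $v=T_\rho u$ and $h=\sqrt v$. Both are smooth, with
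bounded derivatives of each order.

\emph{Step 1: derivatives of $h$.} Fix $y$, and let $f(x)=u(\rho y+\sigma x)$ and
$\alpha=\E[f(G)]=v(y)$. Since $0\le f\le1$ and $\alpha\ge e^{-m}$, Nelson's inequality with
$p=m$ gives
\[
\|f_j\|_2\le m^{j/2}\alpha^{1-1/m}\le e\,m^{j/2}\alpha .
\]
Let $|\cdot|$ denote the Hilbert--Schmidt norm of a tensor. Differentiating the Gaussian kernel
gives $|\nabla^jv(y)|=(\rho/\sigma)^j\sqrt{j!}\,\|f_j\|_2$. Hence the tensors
$W_j=\nabla^jv(y)/(j!\,\alpha)$ satisfy $|W_j|\le e(\sqrt m/\sigma)^j$. Composing Taylor series,
\[
\frac{\nabla^mh(y)}{m!}=\sqrt\alpha\sum_{i=1}^m\binom{1/2}{i}
\sum_{\substack{j_1+\dots+j_i=m\\ j_1,\dots,j_i\ge1}}
{\rm Sym}(W_{j_1}\otimes\dots\otimes W_{j_i}).
\]
There are $2^{m-1}$ terms, the binomial coefficients have modulus at most one, and
symmetrization does not increase the norm. Therefore $|\nabla^mh(y)|\le m!\,(6\sqrt m/\sigma)^m$.

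We have $\E|\nabla^mh(G)|^2=m!\sum_j\binom jm\|h_j\|_2^2$ and $j^m\le m^m(1+\binom jm)$. It
follows that
\begin{equation}\label{sob}
\sum_jj^m\|h_j\|_2^2\le2\,(36m^3/\sigma^2)^m .
\end{equation}

\emph{Step 2: approximation of $h$ in $L^4$.} Let $\theta=10^{-6}\sigma^2/m^3$ and
$S=T_{e^{-\theta}}$. In the identity
\[
h=\sum_{i=0}^{2m}\binom{2m}{i}(I-S)^iS^{2m-i}h,
\]
the terms with $i<m$ add up to $S^mh^*$, where
$h^*=\sum_{i<m}\binom{2m}{i}(I-S)^iS^{m-i}h$. As $S$ is a contraction of $L^\infty$, both $h^*$
and $h-S^mh^*$ are bounded by $3^{2m}=9^m$.

The component of degree $j$ of $h-S^mh^*$ is $h_j$ multiplied by the probability that a binomial
variable with parameters $(2m,1-e^{-\theta j})$ is at least $m$. This probability, and hence its
square, is at most $(4\theta j)^m$. By \eqref{sob},
\[
\|h-S^mh^*\|_4^4\le81^m\|h-S^mh^*\|_2^2\le2\,(11664\,\theta m^3/\sigma^2)^m\le2e^{-4m}.
\]
Apply Lemma \ref{heat} to $h^*$, with $t=m\theta$ and
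$d=\lceil10mt^{-3/2}\rceil=O(m^4/\sigma^3)$. We obtain $s$ with
$\|S^mh^*-s\|_4\le9^me^{-10m/3}\le e^{-m}$. Thus $\|h-s\|_4\le3e^{-m}$, and
\[
\|v-s^2\|_2\le\|h-s\|_4\|h+s\|_4\le8e^{-m}.
\]
Adding the initial error gives $9e^{-m}\le\delta$. \hfill$\Box$

\begin{prop}\label{gauss}
Let $0<\delta\le1/2$ and $k\ge C\sigma^{-3}\log^4(1/\delta)$. Let $Y,Y'$ be $k$-wise independent
vectors with standard normal coordinates, one of them fully independent. They have a
$\delta$-pairing such that $\langle f,g\rangle=\E[f(Y)\,T_\rho g(Y)]$ whenever $g$ depends on a
single coordinate.
\end{prop}
{\bf Proof}. Let the integer $D\ge1$ bound the degree of $s^2$ in Lemma \ref{square}, and take
$k\ge2D$. Let $\Pi$ be the orthogonal projection of $L^2$ onto sums of functions of at most $D$
coordinates. It is defined at every point by Hoeffding's formula
\[
\Pi u(y)=\sum_{|I|\le D}\ \sum_{J\subset I}(-1)^{|I\setminus J|}\,\E[u(y_J,G_{J^c})].
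\]
Such sums have the same means and the same inner products under $Y$, $Y'$ and $G$.

Suppose that $Y'$ is fully independent, and set
$\langle f,g\rangle=\E[f(Y)\,\Pi T_\rho g(Y)]$. The two marginal conditions hold. So does the
formula for a single coordinate, because $\Pi$ then fixes $T_\rho g$. If $f,g$ take values in
$[0,1]$, let $s$ be given by Lemma \ref{square} for $u=g$. Since $\Pi s^2=s^2\ge0$,
\[
\langle f,g\rangle\ge-\E\big|\Pi(T_\rho g-s^2)(Y)\big|\ge-\|\Pi(T_\rho g-s^2)\|_2\ge-\delta .
\]

If instead $Y$ is fully independent, set $\langle f,g\rangle=\E[\Pi T_\rho f(Y')\,g(Y')]$. This
is a $\delta$-pairing by symmetry. When $g$ depends on one coordinate, we may replace $Y'$ by
$G$ in this expectation. The formula then follows because $\Pi$ and $T_\rho$ are self-adjoint.
\hfill$\Box$

\subsection{A pairing for rare events}
Let $\tau\ge3$, and let $d\ge0$ be an integer with
\begin{equation}\label{tau}
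25\,d\log\tau\le\sqrt\tau .
\end{equation}
Consider finitely many independent pairs of bits $(X_e,X'_e)$ with $X_e\le X_e'$. Assume that
their means satisfy $0<\pi_e\le\tau^{-14}\pi_e'$ and $\pi'_e\le1/2$.

Put $\sigma_e^2=\pi_e(1-\pi_e)$ and $\chi_e(y)=(y_e-\pi_e)/\sigma_e$, and define $\chi'_e$
likewise. The correlation $\rho_e\ge0$ of $X_e$ and $X'_e$ satisfies $\rho_e^2\le\pi_e/\pi_e'$,
so $\rho_e\le\tau^{-7}$. For these quantities, a set as a subscript denotes the product over
that set.

Let $Y,Y'$ be vectors of bits with the same means as $X,X'$ respectively. Define
\[
\hat f(S)=\E[f(Y)\chi_S(Y)],\qquad\hat g(S)=\E[g(Y')\chi'_S(Y')],\qquad
\langle f,g\rangle_d=\sum_{|S|\le d}\rho_S\,\hat f(S)\hat g(S).
\]
In this subsection $f_j=\sum_{|S|=j}\hat f(S)\chi_S$, and norms refer to the law of $X$.

The next lemma adapts to limited independence the inequalities for global functions of
\cite{KLLM,KLM}. Its first step is the replacement argument of \cite{KLLM}. The lemma applies
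equally to $X'$ and $Y'$.

\begin{lem}\label{level}
Let $0\le j\le d$, let $Y$ be $(4d+j)$-wise independent, let $0\le f\le1$, and let
$\alpha\ge\tau^{-2d}$. Suppose that $\E[f(Y)\mid Y_T=y]\le\tau^{|T|}\alpha$ for all $|T|\le j$
and $y\in\{0,1\}^T$. Then $\|f_j\|_2\le\tau^{3j}\alpha$.
\end{lem}
{\bf Proof}. Let $\nu\ge2$ be even. We have $|\E(X_e-\pi_e)^i|\le\sigma_e^2$ for $i\ge2$, and
$\binom\nu i\le\nu^i/i!$. Hence, for real $u,v$ and a standard normal $G_e$,
\[
\E(u+v(X_e-\pi_e))^\nu\le u^\nu+\sigma_e^2u^{\nu-2}(\nu v)^2+\sigma_e^2(\nu v)^\nu
\le\E(u+\nu v\sigma_eG_e)^\nu+\sigma_e^2(\nu v)^\nu .
\]
Let $\partial_T$ denote the iterated difference in the bits of $T$. Apply this inequality to
$f_j$ one bit at a time, and then use Nelson's inequality. This gives
\[
\|f_j\|_\nu^\nu\le\nu^{3j\nu/2}\sum_T\sigma_T^2\|\partial_Tf_j\|_2^\nu .
\]
Since $\sum_T\sigma_T^2\|\partial_Tf_j\|_2^2=2^j\|f_j\|_2^2$, we obtain
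\begin{equation}\label{mom}
\|f_j\|_\nu\le\nu^{2j}\max_{|T|\le j}\|\partial_Tf_j\|_2 .
\end{equation}

We now argue by induction on $j$, the case $j=0$ being clear. Let $1\le|T|=t\le j$. Let $f^y$ be
$f$ with the bits of $T$ fixed to $y$, with coefficients computed under the law of $Y$ given
$Y_T=y$. This law is $(4d+j-t)$-wise independent, with unchanged means outside $T$.

Since $\Pp(X_e=y_e)(y_e-\pi_e)/\sigma_e^2=\pm1$, we have
$\partial_Tf_j=\sum_y\pm(f^y)_{j-t}$. The induction hypothesis, with $\tau^t\alpha$ in place of
$\alpha$, gives
\[
\|\partial_Tf_j\|_2\le2^t\tau^{3(j-t)}\tau^t\alpha\le\tau^{3j}\alpha .
\]
We may therefore assume that the maximum in \eqref{mom} is attained at $T=\emptyset$. Take
$\nu=2\lceil d/j\rceil$, so that $2d\le\nu j\le4d$ and $\nu\le2d\le\tau$. Then
$\E[f_j(Y)^\nu]=\|f_j\|_\nu^\nu$ and $\alpha^{-1/\nu}\le\tau^j$. H\"older's inequality gives
\[
\|f_j\|_2^2=\E[f(Y)f_j(Y)]\le\alpha^{1-1/\nu}\nu^{2j}\|f_j\|_2\le\tau^{3j}\alpha\|f_j\|_2,
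\]
as required. \hfill$\Box$

\medskip
We remove the assumption on $f$ by a greedy decomposition, in the manner of \cite{GLMWZ,KMR}.

\begin{prop}\label{rare}
If $Y$ and $Y'$ are $5d$-wise independent, then $\langle\cdot,\cdot\rangle_d$ is a
$\tau^{-d/2}$-pairing of $Y$ and $Y'$.
\end{prop}
{\bf Proof}. The marginal conditions are immediate. We prove the inequality by induction on $d$,
the case $d=0$ being trivial. Let $f,g$ take values in $[0,1]$. Bessel's inequality, which needs
only $2d$-wise independence, gives
\begin{equation}\label{bessel}
\sum_{|S|\le d}\hat f(S)^2\le\E[f(Y)]\le1,
\end{equation}
and likewise for $g$.

\emph{Step 1: decomposition.} Start from $f$, and let $\alpha$ denote the mean of the current
function at $Y$. Suppose that $\alpha\ge\tau^{-2d}$, and that for some $1\le|T|\le d$ its
conditional mean given $Y_T=\mathbf1$ exceeds $\tau^{|T|}\alpha$. Then remove the part of the
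function supported on $\{y_T=\mathbf 1\}$, and repeat. No set is used twice. We end with
$f=f^\circ+\sum_Tf^{[T]}$, where $f^{[T]}$ is supported on $\{y_T=\mathbf1\}$.

Each step removes a fraction at least $\pi_T\tau^{|T|}$ of the current mean. The mean is still
at least $\tau^{-2d}$ before the last step. Hence
\begin{equation}\label{cover}
\sum_T\pi_T\tau^{|T|}\le1+2d\log\tau .
\end{equation}
Decompose $g$ in the same way, with $Y'$ and $\pi'$. Then
\begin{equation}\label{split}
\langle f,g\rangle_d=\langle f^\circ,g^\circ\rangle_d+\sum_T\langle f^{[T]},g\rangle_d
+\sum_{T'}\langle f^\circ,g^{[T']}\rangle_d .
\end{equation}

\emph{Step 2: the first term.} Let $\alpha,\alpha'$ be the means of $f^\circ(Y)$ and
$g^\circ(Y')$. If one of them is less than $\tau^{-2d}$, then
$|\langle f^\circ,g^\circ\rangle_d|\le\tau^{-d}$ by \eqref{bessel}. Otherwise Lemma \ref{level}
applies to both functions. Indeed, the stopping rule controls conditioning on ones, and each
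zero costs a further factor at most $2\le\tau$. In this case
\[
\langle f^\circ,g^\circ\rangle_d\ge\alpha\alpha'\Big(1-\sum_{j\ge1}\tau^{-7j}\tau^{6j}\Big)\ge0 .
\]

\emph{Step 3: the other terms.} Let $F=f^{[T]}$ and $t=|T|$. With the notation for restrictions
used in Lemma \ref{level},
\[
\langle F,g\rangle_d=\pi_T\sum_{y'\in\{0,1\}^T}\ \sum_{J\subset T}
\Pp(X'_T=y')\rho_J\chi_J(\mathbf1)\chi'_J(y')\ \langle F^{\mathbf1},g^{y'}\rangle_{d-|J|}.
\]
For fixed $y'$, the coefficients of the brackets sum over $J$ to
$\Pp(X'_T=y'\mid X_T=\mathbf1)$. The sum of their absolute values over $y'$ and $J$ is at most
$3^t$. Indeed, $\rho_e\chi_e(\mathbf 1)\E|\chi_e'(X')|$ is the $\ell_1$ distance between the
law of $X'_e$ and its law given $X_e=1$, so it is at most $2$.

By \eqref{bessel} for the conditional laws, replacing $d-|J|$ by $d-t$ changes each bracket by
at most $\tau^{-7(d-t)}$. By induction, each new bracket is at least $-\tau^{-(d-t)/2}$.
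Therefore
\[
\langle F,g\rangle_d\ge-\pi_T(1+3^t)\tau^{-(d-t)/2}
\ge-\frac4{\sqrt\tau}\,\tau^{-d/2}\,\pi_T\tau^t .
\]
The same argument applies to $\langle f^\circ,g^{[T']}\rangle_d$, with the two sides exchanged.
Inserting these bounds and \eqref{cover} in \eqref{split}, we find
\[
\langle f,g\rangle_d\ge-\tau^{-d/2}\,\frac{1+8(1+2d\log\tau)}{\sqrt\tau}\ge-\tau^{-d/2},
\]
where the last step uses \eqref{tau}. \hfill$\Box$

\subsection{The lower bound}
Let $0<\eps\le1/4$, $0<\lambda\le1-\eps$ and $N=\beta n/(\eps\lambda)$. We consider two regimes
for the integer $k$, where $C$ is a sufficiently large absolute constant:
\[
\begin{array}{lll}
{\rm(A)}&\lambda=1-\eps&\text{and}\quad k\ge C\eps^{-3}\log^7N,\\[3pt]
{\rm(B)}&\lambda\le(\log N)^{-C}&\text{and}\quad k\ge C\log N/\log(1/\lambda).
\end{array}
\]

\begin{prop}\label{compare}
Assume \eqref{H}, and {\rm(A)} or {\rm(B)}. Let $V,V'$ be $k$-uniform, one of them fully
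independent. Then, for $\lambda^2\le t\le1$,
\[
Z_V(t)\ge(1-\eps)\,Z_{V'}(\lambda t).
\]
\end{prop}
{\bf Proof}. Replacing $Q_i(u)$ by $Q_i(tu)$ and $\beta$ by $\beta/t$ preserves \eqref{H}. We may
thus assume $t=1$. We keep the original $N$, and note that the new $\beta$ is at most $N^2$. Set
\[
\kappa=\frac{\eps^2}{16\beta n^2},\qquad a=\frac{\kappa\mu}{2\beta},\qquad
R=\frac{4\beta}{\kappa\eps},\qquad\delta=\frac{\eps}{4nR^2},\qquad
\ell=\log\frac1\delta .
\]
Then $Ra=2\mu/\eps$, $\delta\le\kappa$ and $\ell=O(\log N)$. In each regime, we shall construct
$Y,Y',q,q'$ satisfying the assumptions of Proposition \ref{core}, with
\begin{equation}\label{want}
q_i'(Y')\ge Q_i(\lambda V_i'),\qquad\text{and}\qquad
q_i(Y)\le(1+\eps/2)Q_i(V_i)\ \text{ whenever }V_i\ge\kappa .
\end{equation}
This is enough. Indeed, $\Pp(\min_iV_i<\kappa)\le n\kappa$, so Proposition \ref{core} and
\eqref{floor} give
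\[
(1-\eps/4)Z_{V'}(\lambda)\le\E[z(q(Y))]\le(1+\eps/2)Z_V(1)+\frac{2n\kappa\zeta}{\eps}
\le(1+3\eps/4)Z_V(1).
\]

\emph{Regime} (A). Let $\Phi$ be the standard normal distribution function and
$\Phi_\kappa=\max(\Phi,\kappa)$. Take $Y_i=\Phi^{-1}(V_i)$, $Y'_i=\Phi^{-1}(V'_i)$, and
\[
q_i'(y)=Q_i(\lambda\Phi_\kappa(y_i)),\qquad
q_i(y)=(1+\eps/2)\,Q_i(\min(\Phi_\kappa(y_i),\lambda)).
\]
These maps lie between $a$ and $Ra$ by \eqref{H}, and they satisfy \eqref{want}. Proposition
\ref{gauss} applies with $\sigma=\eps/(6\ell)$. To obtain \eqref{dom}, it remains to check that
$T_\rho q_i'\le q_i$.

Let $M=-\Phi^{-1}(\kappa)$, so that $2\le M\le\sqrt{2\ell}$. The function $\log\Phi_\kappa$ is
nondecreasing and constant on $(-\infty,-M]$. By the Mills ratio bound
$\Phi'(x)/\Phi(x)\le1+\max(-x,0)$, it is Lipschitz with constant $M+1\le\frac32\sqrt{2\ell}$.
With probability at least $1-\delta$ we have $G_i\le\sqrt{2\ell}$. Since $1-\rho\le\sigma$, on
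this event
\[
\rho y_i+\sigma G_i\le\max(y_i,-M)+2\sigma\sqrt{2\ell},
\qquad\text{hence}\qquad
\Phi_\kappa(\rho y_i+\sigma G_i)\le e^{\eps}\Phi_\kappa(y_i).
\]
As $\lambda e^\eps\le1$ and $\delta R\le\eps/2$, we conclude that
\[
T_\rho q_i'(y)\le Q_i(\min(\Phi_\kappa(y_i),\lambda))+\delta Ra_i\le q_i(y).
\]

\emph{Regime} (B). Let $\tau=\lambda^{-1/42}$ and $K=\tau^{14}=\lambda^{-1/3}$. Let $d$ be the
least integer with $\tau^{-d/2}\le\delta$. Then $d\log\tau=O(\log N)$. Since
$\log N\ge\log4>1$, condition (B) with $C$ large implies $\tau\ge3$, \eqref{tau} and $k\ge5d$.

Index the bits by the pairs $(i,s)$ with $1\le i\le n$ and $1\le s\le d$. Take
$\pi_{i,s}=K^{-s-1}$ and $\pi'_{i,s}=K^{-s}$. Let $s_i(y)$ be the largest $s$ with $y_{i,s}=1$,
or $0$ if there is none. Set
\[
q_i(y)=q_i'(y)=Q_i\big(\max(K^{-s_i(y)-2},\kappa)\big).
\]
This function lies between $a_i$ and $Ra_i$, and it is nonincreasing in $y$.

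To construct the $i$th block of $Y$, take the largest $s\in\{0,\dots,d\}$ with
$V_i<\Pp(s_i(X)\ge s)$. Then draw the block from the law of the $i$th block of $X$ given
$s_i(X)=s$, using fresh randomness for each $i$. Each block has the correct product law, so the
bits of $Y$ are $k$-wise independent. Construct $Y'$ from $V'$ and $X'$ in the same way.

If $s_i(Y)=s<d$, then $V_i\ge\pi_{i,s+1}=K^{-s-2}$. If $s_i(Y)=d$, then $q_i(Y)=Q_i(\kappa)$,
because $K^{-d}\le\delta\le\kappa$. If $s_i(Y')=s$, then $V_i'\le2K^{-s}$, so
$\lambda V_i'\le K^{-s-2}$. This proves \eqref{want}.

Use the pairing of Proposition \ref{rare}. As $q'_i$ depends on the $d$ bits of block $i$ only,
its coefficients $\widehat{q'_i}(S)$ with $|S|\le d$ are the same as under $X'$, and they
vanish unless $S$ lies in that block. Since $\E[\chi'_S(X')\mid X]=\rho_S\chi_S(X)$, we obtain
\[
\langle f,q_i'\rangle_d=\E[f(Y)\bar q_i(Y)],\qquad\text{where}\quad
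\bar q_i(y)=\E[q_i'(X')\mid X=y].
\]
Finally, $X'\ge X$ gives $\bar q_i\le q_i$, which proves \eqref{dom}. \hfill$\Box$

\medskip
We now take for $V$ the classical construction of Joffe \cite{Jof}. Let $p$ be a prime with
$2N^3\le p\le4N^3$. Let $\mathcal F$ be the set of the $p^k$ polynomials of degree less than $k$
over $\mathbb F_p$, with values read in $\{0,\dots,p-1\}$.

\begin{thm}\label{main}
Consider the program \eqref{LP} with independent costs satisfying \eqref{mrl}, or only
\eqref{H}. Assume {\rm(A)} or {\rm(B)}, and define
\begin{equation}\label{L}
L=\frac{1-\eps}{p^k}\sum_{\varphi\in\mathcal F}
z\Big(Q_1\Big(\frac{\lambda\varphi(1)}p\Big),\dots,Q_n\Big(\frac{\lambda\varphi(n)}p\Big)\Big).
\end{equation}
The sum has $N^{O(k)}$ terms, and its cost vectors do not depend on $A$ or $b$. Moreover,

a. $\E[z]\ge L$;

b. $L\ge(1-\eps)^3Z(\lambda^3)$.
\end{thm}
{\bf Proof}. Let $\varphi$ be uniform on $\mathcal F$, and let $\xi_1,\dots,\xi_n$ be uniform on
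$(0,1)$, all independent. Since $p>n$, Lagrange interpolation shows that the vector with
coordinates $V_i=(\varphi(i)+\xi_i)/p$ is $k$-uniform.

a. As $\varphi(i)/p\le V_i$, we have $L\le(1-\eps)Z_V(\lambda)$. This is at most $Z(1)=\E[z]$ by
Proposition \ref{compare}.

b. Outside an event of probability at most $n/(\eps p)$, all the $V_i$ are at least
$1/(\eps p)$. In that case $\varphi(i)/p\ge(1-\eps)V_i\ge\lambda V_i$ for all $i$. Also,
$z(Q(\lambda^2V))\le\zeta/\eps$ always holds by \eqref{H}. Hence
\[
\frac L{1-\eps}\ge Z_V(\lambda^2)-\frac{n\zeta}{\eps^2p}\ge(1-\eps)Z_V(\lambda^2),
\]
by \eqref{floor} and $p\ge2N^3$. Proposition \ref{compare} gives
$Z_V(\lambda^2)\ge(1-\eps)Z(\lambda^3)$. \hfill$\Box$

\medskip
In Section \ref{rel} we compare $Z(\lambda^3)$ with $\E[z]$. We first examine shortest paths.

\section{Random shortest paths}\label{sp}
\subsection{Linear programming formulation}
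Let $A$ be the incidence matrix of a directed graph with $n$ arcs, and let $b$ prescribe a unit
flow from the initial state to the failed state. For nonnegative costs, $z(c)$ is the length of
a shortest path, even if the graph has cycles. Each term of \eqref{L} is then one deterministic
shortest path computation. An undirected edge is represented by two arcs of zero cost and a
third variable, equal to the sum of their flows, which carries the random cost.

\subsection{Classical bounds and limited independence}
The next example shows that the classical bounds can be far too small, and that the
independence required in regime (B) is of the right order.

\begin{prop}\label{example}
Let $k\ge1$, $l=2k+2$, and let $p>l$ be prime. Join two nodes by $M=p^{k+1}$ internally disjoint
paths of $l$ arcs, with standard exponential lengths. Thus $n=lM\le p^{k+2}$.

a. For $0<t\le1$, we have $Z(t)\ge tl/(6\sqrt p)$.

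b. The resistance bound and the marginal bound are at most $12\,n^{-1+3/(2k+4)}\,\E[z]$.

c. There is a $k$-uniform vector $V$ with $Z_V(1)\le3l/p$.
\end{prop}
{\bf Proof}. Here $Q_i(u)=-\log(1-u)$. Thus $Q_i(u)\ge u$, and $Q_i(u)\le2u$ for $u\le1/2$.

a. A sum of $l$ independent uniform variables is at most $s$ with probability at most
$s^l/l!\le(es/l)^l$. For $s=l/(2e\sqrt p)$, the union bound over the paths gives
$2^{-l}\le1/16$. Hence $Z(t)\ge15ts/16\ge tl/(6\sqrt p)$.

b. The effective resistance is $l/M$. For the marginal bound, let $U$ be uniform, and give all
arcs of the $j$th path the quantile $U+j/M$ modulo $1$. Some path then has length at most
$2l/M$. By part a, $2l/M\le12p^{-k-1/2}\E[z]$, and we use $n\le p^{k+2}$.

c. Use the construction in the proof of Theorem \ref{main}, independently on each path. A path
whose polynomial is zero has length at most $2l/p$. The probability that none of the last $M-1$
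paths has this property is $(1-p^{-k})^{M-1}\le e^{1-p}\le1/p$. In that case use the first path,
which is independent of the others and has mean length $l$. \hfill$\Box$

\medskip
By parts a and c, the inequality $Z_V(1)\ge\frac34Z(\lambda)$ forces $\lambda\le24/\sqrt p$ on
these graphs, and therefore
\[
2k+4\ge\frac{\log n}{\log(24/\lambda)} .
\]
For fixed $\beta$ and $\eps$, the order of $k$ in regime (B) of Proposition \ref{compare} thus
cannot be improved. Taking $p\le2l$ also shows that regime (A) requires $k$ at least of order
$\log n/\log\log n$.

\section{Application to reliability}\label{rel}
Theorem \ref{main} measures accuracy against slightly trimmed costs. For the distributions used
to model aging, trimming has a small effect, whatever the number of variables.

\subsection{Some properties of aging distributions}
Let $\Lambda(u)=-\log(1-u)$. A cost has \emph{increasing failure rate average} (IFRA) if
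$Q_i/\Lambda$ is nonincreasing on $(0,1)$; this is the quantile form of the definition in
\cite{BP}. The Weibull law with scale $\eta_i$ and shape $\gamma_i$ has
$Q_i=\eta_i\Lambda^{1/\gamma_i}$, so it is IFRA for every $\gamma_i\ge1$. Constant costs are
IFRA as well. Put
\[
\Psi(t)=\int_0^t\Lambda(u)\,du=t+(1-t)\log(1-t)=\sum_{j\ge2}\frac{t^j}{j(j-1)} .
\]

\begin{lem}\label{ifra}
Let the costs be independent and IFRA. Then

a. assumption \eqref{H} holds with $\beta=1$;

b. $tZ(t)\ge\Psi(t)\,\E[z]$ for $0<t\le1$.
\end{lem}
{\bf Proof}. a. For $u,v\in(0,1)$, we have $Q_i(v)\le Q_i(u)\max(1,\Lambda(v)/\Lambda(u))$.
Integrating in $v$ and using $\Lambda(u)\ge u$ gives
\[
\mu_i\le Q_i(u)\Big(1+\frac{1-u}{\Lambda(u)}\Big)\le\frac{Q_i(u)}u .
\]
The other half of \eqref{H} is in Lemma \ref{quant}.

b. The coefficients of $\Psi$ form a probability distribution, and $t^j$ and $u^j$ are both
nonincreasing in $j$. Chebyshev's association inequality gives $\Psi(tu)\ge\Psi(t)\Psi(u)$. By
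the IFRA property, $\Psi(u)^{-1}\int_0^uQ_i$ is nonincreasing in $u$. Therefore, for
$0<u\le1$,
\[
\int_0^utQ_i(tv)\,dv=\int_0^{tu}Q_i(v)\,dv\ge\Psi(t)\int_0^uQ_i(v)\,dv .
\]
Let $U$ be uniform. By the quantile characterization of the increasing concave order
\cite[Section 4.A]{SS}, these inequalities imply that
$\E[\phi(tQ_i(tU))]\ge\E[\phi(\Psi(t)c_i)]$ for every nondecreasing concave $\phi$ on $\R_+$.
Apply this to $z$ one coordinate at a time, using independence, and conclude by homogeneity.
\hfill$\Box$

\subsection{The lower bound}
\begin{thm}\label{weib}
Consider any program \eqref{LP} with independent IFRA costs, for instance Weibull costs with
shapes $\gamma_i\ge1$. Let $L$ be given by \eqref{L}, with $\beta=1$ and with the least $k$
allowed in the chosen regime.

a. In regime {\rm(A)},
\[
\Big(1-3\eps\log\frac e{3\eps}\Big)\E[z]\le L\le\E[z],
\]
and $L$ is obtained by solving $\exp(O(\eps^{-3}\log^8(n/\eps)))$ deterministic programs.

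b. Fix $\theta\in(0,1]$, and take $\eps=1/4$ and $\lambda=n^{-\theta/3}$. For $n\ge n_0(\theta)$,
regime {\rm(B)} applies and gives
\[
\tfrac15\,n^{-\theta}\,\E[z]\le L\le\E[z].
\]
Here $L$ is obtained by solving $n^{O(1/\theta)}$ deterministic programs.
\end{thm}
{\bf Proof}. Theorem \ref{main} and Lemma \ref{ifra} give
$\E[z]\ge L\ge(1-\eps)^3\lambda^{-3}\Psi(\lambda^3)\E[z]$.

a. The factor is $\Psi((1-\eps)^3)\ge\Psi(1-3\eps)=1-3\eps\log(e/(3\eps))$.

b. As $\Psi(t)\ge t^2/2$, the factor is at least $27\lambda^3/128\ge n^{-\theta}/5$. Moreover
$N=4n^{1+\theta/3}$, so (B) holds for large $n$ with $k=O(1/\theta)$. \hfill$\Box$

\medskip
Choosing an inspection time $t$ also calls for a lower bound on the probability that the system
is still working at that time. Since Theorem \ref{weib} covers all linear programs, it provides
one.

\begin{prop}
Let the costs be independent and IFRA, $t>0$ and $0<\alpha\le1/2$. By solving
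$\exp((\alpha^{-1}\log(n+2))^{O(1)})$ deterministic programs, one obtains a number $S$ with
\[
\Pp(z>(1+\alpha)t)-3\alpha\le S\le\Pp(z>t).
\]
\end{prop}
{\bf Proof}. The variable $\min(z,t)$ is the value of the program
\[
\min\{c^tx+ts\ :\ Ax+sb=b,\ s+s'=1,\ x\ge0,\ s,s'\ge0\},
\]
which has $n+2$ independent IFRA costs. Let $H(t)=\E[\min(z,t)]\le t$. Theorem \ref{weib}.a
gives a number $L(t)$ with $H(t)-\alpha^2t\le L(t)\le H(t)$, and likewise at $(1+\alpha)t$. Set
\[
S=\frac{L((1+\alpha)t)-L(t)}{\alpha t}-\alpha .
\]
Both inequalities follow from $H((1+\alpha)t)-H(t)=\int_t^{(1+\alpha)t}\Pp(z>u)\,du$.
\hfill$\Box$

\section{Conclusion and perspectives}
We have obtained a deterministic lower bound on the expected optimal value of any linear program
whose costs satisfy the assumption of \cite{CC}. For IFRA costs, its relative error can be made
arbitrarily small, uniformly over all constraints.

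Three limitations remain. Under \eqref{mrl} alone the bound is valid, but its accuracy is
measured against the trimmed value $Z(\lambda^3)$ rather than $\E[z]$. The constants are far too
large for numerical use. Finally, accuracy $1-\eps$ takes quasi-polynomial time. We do not know
whether polynomial time is possible, or whether $k$ of order $\log n$ suffices in regime (A) for
fixed $\eps$.

\end{document}
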